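# A Cube-Root Barrier for Conditional Inference in Generalised Linear Mixed Models with Crossed Random Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Pelck and Labouriau (2021) estimate generalised linear mixed models without integration, by solving the conditional score equations for the fixed effects and the values of the random components. We determine how small the clusters can be when this method is used with two crossed random components. We assume smooth likelihoods, bounded covariates and random components, and well-connected designs with $q$ clusters of sizes of order $m$, where $q$ is at most polynomial in $m$.

For exponential dispersion models with logarithmic link and boundedly many observations per cell, the estimated slopes are asymptotically Gaussian and correctly centred if $q=o(m^3)$. Explicit designs show that this condition cannot be weakened, even for the Poisson model. If cells may be replicated, the same barrier holds much more widely. For every dispersion model with an analytic deviance, standard small-dispersion behaviour and sufficiently small dispersion, some designs give an asymptotic bias of order at least $m^{-2}$, unless the deviance is of symmetric location type. For symmetric location models the bias vanishes.

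## 1 Introduction

Likelihood inference in generalised linear mixed models (GLMMs) is particularly demanding when the random components are crossed, because the likelihood no longer factorises over clusters. Pelck and Labouriau (2021) proposed a method that avoids integration. It treats the values of the random components as parameters of the conditional model, and it differs from the method of Breslow and Clayton (1993) by the absence of a penalty. Their asymptotic theorem concerns a fixed number of clusters, and their Section 2.5 carries the method over to non-nested components. We ask how far this theory can be extended when the number $q$ of clusters grows with their size $m$.

The obstacle is the incidental parameter problem of Neyman and Scott (1948). With one classification, the slopes usually have a bias of order $1/m$ (Hahn and Newey, 2004), but the Poisson model is exempt for every cluster size (Lancaster, 2002). With two classifications, Fernández-Val and Weidner (2016) showed that the Poisson estimate is still correctly centred in complete tables with comparable sides, where $q$ is of order $m$. At the other extreme, Weidner and Zylkin (2021) gave an example with bounded overlapping clusters in which it is inconsistent. See also Czarnowske and Stammann (2026) on unbalanced panels. We know of no result that locates the transition.

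In this paper we show that the transition occurs at $m\asymp q^{1/3}$, under the smoothness, boundedness and connectivity conditions of Section 2.1. For exponential dispersion models with logarithmic link and bounded cell counts, the uncorrected estimate is valid whenever $q=o(m^3)$. This covers tables in which almost all cells are empty. We calculate the leading bias for two families of unreplicated designs and find that the condition is necessary there.

We then ask whether the freedom to use a general dispersion model, which is a distinctive feature of Pelck and Labouriau's framework, can remove the barrier. When replicated cells are allowed, it cannot, unless all third-order cumulants of the log-likelihood derivatives vanish. For analytic deviances and small dispersions, this leaves only deviances of symmetric location type.

Several ingredients are classical. The first bias term is that of Cox and Snell (1968) and Cordeiro and McCullagh (1991), and Huber (1973) studied its dependence on leverages. Its separation into row and column contributions is due to Fernández-Val and Weidner (2016). Approximations by inverse cluster sizes appear in von Luxburg et al. (2014) and Jochmans and Weidner (2019). The exponent $1/3$ is familiar for *bias-corrected* estimates with one classification (Hahn and Newey, 2004).

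Section 2 defines the models and states the results. Section 3 treats multivariate models, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

## 2 One Dimensional Models with Crossed Random Components

### 2.1 The Model and the Regularity Conditions

Each of $n$ observations, indexed by $e$, belongs to a *row cluster* $i(e)$ and a *column cluster* $j(e)$. There are $q$ clusters in total. A *cell* is the intersection of a row and a column, and $L$ is the largest number of observations in a cell.

Given the random components $B$, the responses are independent and follow a dispersion model (Jørgensen, 1997), with densities

$$
a(y;\lambda)\exp\{\ell(y,\eta_e)\},\qquad \ell(y,\eta)=-\frac{d\{y;g^{-1}(\eta)\}}{2\lambda},\qquad \eta_e=\alpha+x_e^T\beta+B_{1,i(e)}+B_{2,j(e)} .
$$

Here $d$ is the unit deviance and $\beta\in\mathbb R^k$ is the vector of slopes. The link $g$ is a smooth diffeomorphism from the open interval $\mathcal U$ of positions onto an interval $\mathcal V$. Primes denote derivatives in $\eta$, and we write

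$$
I=\mathbb E_\eta(\ell')^2,\qquad J=\mathbb E_\eta\,\ell'\ell'',\qquad K=\mathbb E_\eta\,\ell''',\qquad T=\mathbb E_\eta(\ell')^3 .
$$

Let $X$ be the matrix with rows $x_e^T$. Let $\mathcal Z\subset\mathbb R^n$ be the space of vectors with entries $u_{i(e)}+v_{j(e)}$, and let $X_0$ be the ordinary least squares residual of $X$ on $\mathcal Z$. We consider sequences of designs with $m\to\infty$ and use the following conditions, in which $C$ and $r_0$ are fixed.

**(i)** The function $\ell$ is infinitely differentiable in $\eta$, and $I>0$. For every compact $\mathcal K\subset\mathcal V$ and all $j,p\ge1$,
$$\sup_{\eta\in\mathcal K}\mathbb E_\eta\sup_{\eta'\in\mathcal K}|\ell^{(j)}(Y,\eta')|^p<\infty .$$

**(ii)** We have $|x_e|\le C$, and all $\eta_e$ lie in a fixed compact subset of $\mathcal V$.

**(iii)** Every cluster has between $m$ and $Cm$ observations, $q\le m^C$, and the design is *well connected* in the following sense. Move from a row to the column of one of its observations, chosen uniformly, and from there to a row in the same way. In a connected component with $q_0$ rows, $r_0$ such moves lead from any row to any row with probability at least $1/(Cq_0)$.

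**(iv)** The smallest eigenvalue of $X_0^TX_0$ is at least $n/C$.

Thus $n\asymp qm$. Unless stated otherwise, probabilities are conditional on $B$. The results hold along every sequence of values of $B$ satisfying (ii), so they also hold unconditionally.

By (i) and Fubini's theorem, $(\mathbb E_\eta F)'=\mathbb E_\eta(F'+F\ell')$ for every polynomial $F$ in the derivatives of $\ell$. Hence all such moments are smooth in $\eta$ and the Bartlett identities hold. In particular, $T+3J+K=0$.

We shall single out the models for which

$$
J+K/2=\kappa I\quad\text{on }\mathcal V,\text{ for a constant }\kappa. \tag{1}
$$

An exponential dispersion model with canonical parameter $\theta(\eta)$ and mean $\mu(\eta)$ satisfies (i), and

$$
I=\theta'\mu'/\lambda,\qquad J=\theta''\mu'/\lambda,\qquad J+K/2=-\frac{\mu''}{2\mu'}\,I .
$$

So (1) holds with $\kappa=-1/2$ for the logarithmic link and with $\kappa=0$ for the identity link. This includes the Poisson, Gamma, inverse Gaussian and compound Poisson models.

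### 2.2 The Conditional Inference Estimate

Let $\mathcal Z^+$ be the span of $\mathcal Z$ and the columns of $X$. The inference functions of Pelck and Labouriau vanish at a vector of linear predictors $\hat\eta\in\mathcal Z^+$ exactly when

$$
\sum_e z_e\,\ell'(Y_e,\hat\eta_e)=0\qquad\text{for all }z\in\mathcal Z^+ . \tag{2}
$$

The estimate $\hat\beta$ is the coefficient of $X$ in $\hat\eta$. Their centring of the predicted components changes only the intercept.

Put $I_e=I(\eta_e)$ and $\langle y,z\rangle=\sum_eI_ey_ez_e$. Let $P$ be the orthogonal projection onto $\mathcal Z$ for this inner product. Define

$$
\tilde X=X-PX,\qquad H=\sum_e I_e\tilde x_e\tilde x_e^T .
$$

The matrix $H$ is the information for $\beta$ in the conditional model. Its eigenvalues are of order $n$.

### 2.3 Asymptotic Properties for Growing Numbers of Clusters

**Theorem 2.1.** *Assume (i)–(iv). There is $\rho>0$ such that, with probability tending to one, (2) has exactly one root with $\max_e|\hat\eta_e-\eta_e|\le\rho$. This root satisfies*

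$$
H^{1/2}(\hat\beta-\beta)=W+H^{1/2}\Delta+o_p\big(1+\sqrt n\,|\Delta|\big),\qquad W\xrightarrow{\mathcal D}N_k(0,\mathrm{Id}), \tag{3}
$$

*where $\Delta=O(1/m)$ is non-random given $B$. If (1) holds, then*

$$
\Delta=O\{(1+|\kappa|L)/m^2\}.
$$

*In particular, if (1) holds, $\kappa L$ is bounded and $q=o(m^3)$, then $H^{1/2}(\hat\beta-\beta)\to N_k(0,\mathrm{Id})$ in distribution.*

*Proof.* See Appendix A.2. ∎

From now on $\hat\beta$ refers to this root, which maximises the conditional likelihood when $\ell$ is concave. We call $\Delta$ the *asymptotic bias*. The theorem does not require the variance of the random components to be small.

### 2.4 Designs that Attain the Threshold

In the lower bounds, $k=1$ and all random components are bounded in absolute value by $\omega$. They may, for example, have a symmetric unimodal density on $[-\omega,\omega]$. We establish the following property for some $c>0$:

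$$
\Delta\text{ has a fixed sign and }|\Delta|\ge c/m^2,\quad\text{for all large }m\text{ and all such }B. \tag{4}
$$

Suppose that (4) holds and $q/m^3$ stays away from zero. By (3), $\hat\beta-\beta$ then has the sign of $\Delta$ with a probability whose lower limit exceeds $1/2$. No centred Gaussian limit is possible. If $q/m^3\to\infty$, then $\sqrt n\,|\hat\beta-\beta|\to\infty$ in probability.

We use two families of designs, both with $L=1$ and exactly $m$ observations in every cluster.

*Sparse designs.* These are all designs satisfying (iii) in which two distinct rows meet $o(m)$ common columns, uniformly, and each cluster has $x_e=1$ for half of its observations and $x_e=-1$ for the rest. Examples are disjoint copies of the point–line incidence structure of a projective plane of odd order. The covariate is obtained by splitting the incidence graph into perfect matchings. Generalised quadrangles of order $(m-1,m-1)$, with $m$ even, give connected examples with $q\sim2m^3$.

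*Ring designs.* Let $m=3h$. Arrange eight groups of clusters in a ring, alternately rows and columns, containing $h,h,2h,2h,h,h,2h,2h$ clusters. Make one observation for each pair of clusters in neighbouring groups. This gives eight *strata*, of sizes $h^2,2h^2,4h^2,2h^2$, repeated twice. Set $x_e=4,-2,1,-2$ on these strata, respectively. The design consists of polynomially many disjoint rings.

**Theorem 2.2.** *The following limits hold as $m\to\infty$ and $\omega\downarrow0$, at any relative speed and uniformly in $B$.*

*(a) For the Poisson model with logarithmic link, on every sequence of sparse designs,*
$$m^2\Delta\to\frac{\tanh\beta}{e^\alpha\cosh\beta}.$$

*(b) For every model satisfying (i) and (1), with $\beta=0$, on the ring designs,*
$$m^2\Delta\to\frac{\kappa}{8I(\alpha)} .$$

*Whenever the limit is non-zero, (4) holds for every sufficiently small fixed $\omega$. In that case $H^{1/2}(\hat\beta-\beta)\to N(0,1)$ if and only if $q=o(m^3)$.*

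*Proof.* See Appendix A.3.2. ∎

Letting the variance of the random components tend to zero therefore does not move the threshold.

### 2.5 The Barrier for General Dispersion Models

We now allow replicated cells and drop assumption (1).

**Theorem 2.3.** *Assume (i), and suppose that $J$ and $K$ do not both vanish identically. There are $\alpha\in\mathcal V$, $\omega>0$, and a $2\times2$ table with fixed cell proportions and covariate values, with the following property. For $\beta=0$, designs made of polynomially many disjoint copies of this table, with cluster sizes of order $m$, satisfy (ii)–(iv) and (4).*

*Proof.* See Appendix A.3.3. ∎

**Corollary 2.4.** *In Theorem 2.3, suppose also that $\mathcal V=\mathbb R$, that $\ell$ is concave in $\eta$, and that $\mathbb E_\eta\ell(Y,\eta')^2$ is locally bounded. Let the random components be independent and identically distributed on $[-\omega,\omega]$. For every sufficiently large fixed $m$ in that construction, no maximiser of the conditional likelihood is consistent for $\beta$ as $q\to\infty$.*

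*Proof.* See Appendix A.3.4. ∎

By the formulas of Section 2.1, the only exponential dispersion model that escapes Theorem 2.3 is the Gaussian model with an affine link. To treat general dispersion models we add one condition.

**(v)** The model is defined, and satisfies (i), for arbitrarily small $\lambda$. The function $D(y,\eta)=d\{g^{-1}(y);g^{-1}(\eta)\}/2$ is real analytic on $\mathcal V^2$, and $\partial_\eta^2D>0$ on the diagonal. For every $\eta$ and all $j,p\geq1$, as $\lambda\downarrow0$,
$$
\mathbb E_\eta|\partial_\eta^jd\{Y;g^{-1}(\eta)\}|^p=O(1),\qquad \mathbb E_\eta\min\{1,|Y-g^{-1}(\eta)|\}^p=O(\lambda^{p/2}).
$$

No particular form of the normalising function $a$ is assumed.

**Theorem 2.5.** *Under (v), either $d(y;\mu)=\delta\{g(y)-g(\mu)\}$ on $\mathcal U^2$ for an even function $\delta$, or Theorem 2.3 applies for every sufficiently small $\lambda$ allowed by (v).*

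*Proof.* See Appendix A.4. ∎

The exception cannot be removed. Call the model a *symmetric location model* if its deviance has this form and $g(Y)-\eta$ has density proportional to $e^{-\delta/(2\lambda)}$ on $\mathbb R$.

**Proposition 2.6.** *In a symmetric location model satisfying (i)–(iv), $\Delta=0$. If instead we assume only that $\delta\in C^2$ and $0<c_1\le\delta''\le c_2$, then, for every design with $X_0$ of full rank and every $B$, the maximiser of the conditional likelihood satisfies*

$$
\mathbb E\hat\beta=\beta,\qquad \operatorname{Cov}(\hat\beta)\preceq 2\lambda c_2c_1^{-2}(X_0^TX_0)^{-1}.
$$

*Proof.* See Appendix A.4. ∎

## 3 Multivariate Models

Consider finitely many responses that share the two classifications and are conditionally independent given all random components. The random components of different responses may be dependent. Conditional inference solves (2) separately for each response.

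**Corollary 3.1.** *Suppose that every marginal model satisfies (i)–(iv) and (1), and that $L$ is bounded. If $q=o(m^3)$, the standardised slope estimates of all the responses are jointly asymptotically standard Gaussian. This fails if one marginal model satisfies (4) and $q/m^3$ does not tend to zero.*

*Proof.* Given the random components, the estimates are independent. Apply (3) to each of them and integrate over the random components. ∎

## 4 Discussion

With one random component, conditional inference for the Poisson model works with bounded clusters. With two crossed components, it needs $m\gg q^{1/3}$ on the designs of Theorem 2.2. Under our conditions that is also enough, and the same threshold holds for every exponential dispersion model with logarithmic link and bounded cell counts.

The lower bounds concern the conditional inference estimate, not all estimates. Bias correction, or use of the distribution of the random components, may do better. The upper bound assumes bounded random components and well-connected designs, and we do not treat heavy tails.

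Theorem 2.3 uses cells whose size grows with $m$. For unreplicated designs we have proved the barrier only in the cases of Theorem 2.2. Finally, a symmetric location deviance can admit non-constant normalising functions (Labouriau, 2026). Theorem 2.5 and Proposition 2.6 do not decide these models, although the criterion of Theorem 2.3 can still be checked for them.

## A Appendix

The positive constants $C$ and $c$ may change from line to line. We write $\|z\|^2=\langle z,z\rangle$, and $|z|_p$ for the ordinary $\ell^p$ norm.

### A.1 On the Projection onto the Cluster Effects

Let $P_1$ and $P_2$ take $I_e$-weighted averages within rows and within columns. Put

$$
\Theta=P-P_1-P_2,\qquad \mathcal D=\operatorname{diag}(I_e),\qquad R=P\mathcal D^{-1}.
$$

The matrix $R$ is symmetric and positive semidefinite, has range $\mathcal Z$, and satisfies $R\mathcal DR=R$.

**Lemma A.1.** *Under (i)–(iii), $|\Theta_{ef}|\le CL/m^2$, and*

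$$
\max_e\sum_f|R_{ef}|\le C,\qquad \max_{e,f}|R_{ef}|\le C/m. \tag{5}
$$

*In particular, the $\tilde x_e$ are bounded.*

*Proof.* On vectors that are constant within rows, $Q=P_1P_2$ is a Markov operator. Its transition probabilities are at least a constant times those in (iii). Hence $Q^{r_0}$ contracts the oscillation on each component by a fixed factor less than one. Since $Q$ preserves weighted means, $|Q^ju|_\infty\le Ce^{-cj}|u|_\infty$ for every such vector $u$ with weighted mean zero on each component.

The normal equations give $Py=P_2y+(\mathrm{Id}-P_2)u$, where $u$ is constant within rows and $u-Qu=P_1(\mathrm{Id}-P_2)y$. The right side has weighted mean zero on each component. Solving by a geometric series shows that $P$ has bounded absolute row sums and that

$$
\Theta=-P_1P_2-P_2P_1+P_2P_1P_2+(\mathrm{Id}-P_2)\sum_{j\ge1}Q^jP_1(\mathrm{Id}-P_2). \tag{6}
$$

A row and a column share at most $L$ observations, so $P_1P_2$ and $P_2P_1$ have entries $O(L/m^2)$. Multiplication on the left by $P_1$ or $P_2$ preserves this bound. The first term of the series therefore has entries $O(L/m^2)$, and geometric decay gives the bound for $\Theta$. The rest follows from $L\le Cm$. ∎

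The matrix $R^+=R+\tilde XH^{-1}\tilde X^T$ plays the role of $R$ for $\mathcal Z^+$. Under (iv) it also satisfies (5), because the added term has entries $O(1/n)$.

### A.2 Technical Proofs of the Asymptotic Distribution

#### A.2.1 Sums over Graphs and Trees

Let $G$ be a fixed connected multigraph, with loops allowed and one vertex chosen as the root. Its number of independent cycles is $\nu=\#\text{edges}-\#\text{vertices}+1$.

Label each vertex by an observation. Give each vertex a bounded weight depending on its label, and give an edge with end labels $e,f$ the weight $R_{ef}$. The *value of $G$ at $e$* is the product of all weights, summed over the labellings with root label $e$.

**Lemma A.2.** *Under (5), this value is $O(m^{-\nu})$, uniformly in $e$.*

*Proof.* Bound each of the $\nu$ edges outside a spanning tree by $C/m$. Then sum absolute values along the tree, starting at its leaves. ∎

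Write $s_e(u)=\ell'(Y_e,\eta_e+u)$ and $s(t)=(s_e(t_e))_e$. The Taylor coefficients of $s_e(u)+I_eu$ are

$$
V_{0,e}=\ell'_e,\qquad V_{1,e}=\ell''_e+I_e,\qquad V_{j,e}=\ell_e^{(j+1)}/j!\quad(j\ge2).
$$

The first two have mean zero. For a rooted tree $\tau$ with ordered children, define

$$
U_\tau=\sum_{(e_v)}\tilde x_{e_{\rm root}}\prod_vV_{j_v,e_v}\prod_{\text{edges }vv'}R_{e_ve_{v'}},
$$

where $j_v$ is the number of children of $v$. Let $U_N$ be the sum of $U_\tau$ over the trees of height at most $N$ with all $j_v\le N$.

#### A.2.2 Some Key Lemmas

**Lemma A.3.** *Assume (i)–(iv). With probability tending to one, the following hold.*

*(a) There are $t\in\mathcal Z$ and $t^+\in\mathcal Z^+$, with entries at most $m^{-1/3}$ in absolute value, such that $Rs(t)=0$ and $R^+s(t^+)=0$.*

*(b) For a fixed $\rho>0$, we have $-\sum_es_e'(u_e)z_e^2\ge\|z\|^2/2$ whenever $z\in\mathcal Z^+$ and $|u|_\infty\le\rho$.*

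*Moreover, $U=\sum_e\tilde x_es_e(t_e)$ equals $U_N+o_p(1)$ for a sufficiently large fixed $N$, and the root $\hat\eta=\eta+t^+$ satisfies*

$$
H^{1/2}(\hat\beta-\beta)=H^{-1/2}U+o_p(|H^{-1/2}U|). \tag{7}
$$

*Proof.* *Step 1: concentration.* Let $\xi_e$ be independent and centred, with uniformly bounded moments of each order. Put $A=R^{1/2}\operatorname{diag}(\xi)R^{1/2}$.

Expand $\mathbb E\operatorname{tr}A^{2h}$ by the moment–cumulant formula (McCullagh, 1987). This gives a sum over partitions of the vertices of a $2h$-cycle. A cumulant vanishes unless its block has at least two members, all with the same label. Merging each block gives a connected graph with $2h$ edges and at most $h$ vertices. By Lemma A.2, $\mathbb E\operatorname{tr}A^{2h}=O(nm^{-h-1})$.

Since $n$ is polynomial in $m$, a large $h$ shows that $A$ has operator norm at most $m^{-1/3}$ with probability tending to one. On this event,

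$$
\Big|\sum_e\xi_ez_ez'_e\Big|\le m^{-1/3}\|z\|\,\|z'\|\qquad(z,z'\in\mathcal Z). \tag{8}
$$

The same argument applies to $\mathcal Z^+$.

Let $\Lambda_e$ be the supremum of $|s_e''|$ on a small fixed interval around zero. Apply (8) to $V_{1,e}$ and to $\Lambda_e-\mathbb E\Lambda_e$. For $z,z'\in\mathcal Z^+$ and small $|u|_\infty$, we obtain

$$
\Big|\sum_es_e'(u_e)z_ez_e'+\langle z,z'\rangle\Big|\le(m^{-1/3}+C|u|_\infty)\|z\|\,\|z'\|. \tag{9}
$$

This proves (b).

*Step 2: existence.* Fix $p\ge2$ with $n^{1/p}\le m^{1/10}$. By (i), with probability tending to one, the derivatives of all $s_e$ up to any fixed order are at most $m^{1/(6p)}$ near zero.

The matrix $R\operatorname{diag}(V_1)P$ has $\ell^2$ norm $O(m^{-1/3})$ by Step 1, and $\ell^\infty$ norm $O(m^{1/(6p)})$ by (5). By Riesz–Thorin interpolation, its $\ell^p$ norm is $O(m^{-1/(2p)})$. Also, $R$ is bounded on $\ell^p$ by (5) and symmetry.

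Consider the map

$$
F(u)=u+Rs(u)=R\{s(u)+\mathcal Du\}
$$

on the ball $\{u\in\mathcal Z:|u|_p\le m^{-1/3}\}$. Its derivative along $\mathcal Z$ differs from $R\operatorname{diag}(V_1)P$ by $O(m^{1/(6p)-1/3})$ in norm. So $F$ has Lipschitz constant $O(m^{-1/(2p)})$.

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|F(0)_e|^p\le C(\sum_fR_{ef}^2)^{p/2}\le Cm^{-p/2}$. Hence $|F(0)|_p=O_p(m^{-2/5})$. With probability tending to one, $F$ is thus a contraction of the ball into the ball of half the radius. Its fixed point is $t$. Replacing $R$ by $R^+$ gives $t^+$.

*Step 3: polynomial approximation.* Define $F_N$ by replacing each $s_e$ in $F$ by its Taylor polynomial of degree $N$. On the ball, $|F_N-F|_p\le Cn^{1/p}m^{1/(6p)-(N+1)/3}$.

Let $t^{(N)}$ be the $N$th iterate of $F_N$, starting at zero. By the contraction estimate, $|t^{(N)}-t|_p\le n^{-2}$ for a sufficiently large fixed $N$. Since $\sum_eI_e\tilde x_et_e=0$,

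$$
U=\sum_e\tilde x_e\{s_e(t_e)+I_et_e\}=\sum_e\tilde x_e\sum_{j\le N}V_{j,e}\,(t_e^{(N)})^j+o_p(1).
$$

Multiplying out the iterates turns the last sum into $U_N$.

*Step 4: the slopes.* For $z\in\mathcal Z^+$, part (a) and (9) give

$$
\langle z,\tilde XH^{-1}U\rangle=\sum_ez_e\{s_e(t_e)-s_e(t_e^+)\}=\langle z,t^+-t\rangle+O(m^{-1/3})\|z\|\,\|t^+-t\|.
$$

Taking $z=t^+-t-\tilde XH^{-1}U$ yields $\|z\|=O(m^{-1/3})\|\tilde XH^{-1}U\|$. The component of $t^+-t$ orthogonal to $\mathcal Z$ is $\tilde X(\hat\beta-\beta)$, which proves (7). ∎

**Lemma A.4.** *Let $N\ge7$ and $S=\sum_e\tilde x_e\ell_e'$. Then $\operatorname{Cov}(U_N-S)=O(n/m)$ and*

$$
\mathbb EU_N=b_1+b_2+O(n/m^3),\qquad b_1=\sum_e\tilde x_e(J_e+K_e/2)R_{ee},
$$

*where $b_2=O(n/m^2)$ is the sum of the terms with $\nu=2$ in the expansion below.*

*Proof.* Expand $\mathbb EU_\tau$ over partitions of the vertices of $\tau$. By independence, labels agree within a block, while labels of different blocks are unrestricted. Merging the blocks gives a connected graph with

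$$
\nu=\sum_{\rm blocks}(\text{size}-1).
$$

Its vertex weights are the joint cumulants of the blocks, with an additional factor $\tilde x$ at the root. By Lemma A.2, this term is $O(nm^{-\nu})$.

Call a tree vertex *centred* if it has at most one child. A term vanishes if a centred vertex forms a block alone. The one-vertex tree gives $S$, which has mean zero. Every other tree has at least two centred vertices, so no term has $\nu=0$.

For $\nu=1$ there are exactly two centred vertices, and they are paired. The tree is then a root with one leaf or a root with two leaves. These give

$$
\sum_e\tilde x_eJ_eR_{ee}\qquad\text{and}\qquad\tfrac12\sum_e\tilde x_eK_e(R\mathcal DR)_{ee},
$$

whose sum is $b_1$. For $\nu=2$ there are at most four centred vertices, hence at most seven vertices. So $b_2$ does not depend on $N$.

The covariance of $U_\tau$ is the analogous sum over partitions of two copies of $\tau$ in which some block meets both copies. The merged graph is connected, with $\nu=\sum(\text{size}-1)-1$. If $\tau$ has more than one vertex, the two copies contain at least four centred vertices. Therefore $\nu\ge1$. ∎

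#### A.2.3 Proof of Theorem 2.1

Existence and uniqueness follow from Lemma A.3. Define

$$
\Delta=H^{-1}\mathbb EU_N,\qquad W=H^{-1/2}S .
$$

Lyapunov's theorem gives the limit of $W$, and Lemmas A.3 and A.4 give (3) with $\Delta=O(1/m)$.

Under (1), $b_1=\kappa\sum_e\tilde x_eP_{ee}$. Writing $w$ for the sum of the $I_e$ over a cluster, we have $(P_1+P_2)_{ee}=I_e(1/w_{i(e)}+1/w_{j(e)})$. The vector in brackets belongs to $\mathcal Z$, so it is orthogonal to $\tilde X$. Consequently,

$$
b_1=\kappa\sum_e\tilde x_e\Theta_{ee}=O(|\kappa|nL/m^2). \tag{10}
$$

Finally, $\sqrt n/m^2\asymp(q/m^3)^{1/2}$. ∎

### A.3 Technical Proofs of the Lower Bounds

#### A.3.1 Two Reductions

**Lemma A.5.** *As $\omega\downarrow0$, the quantities $H/n$, $mb_1/n$ and $m^2b_2/n$ differ from their values at $B=0$ by $o(1)$, uniformly in $m$ and $B$. Under (1) with $L=1$, the same holds for $m^2b_1/n$.*

*Proof.* The cumulants change by $O(\omega)$, and the entries of $P_1$ and $P_2$ change by factors $1+O(\omega)$. The series (6) converges geometrically, uniformly in $m$ and $B$, in both norms used in Lemma A.1.

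The change in $\Theta$ therefore has entries $o(1)L/m^2$ and absolute row sums $o(1)$. Hence $\tilde x$ changes uniformly by $o(1)$, and the change in $R$ satisfies (5) with $o(1)$ in place of $C$. Now change one factor at a time in the proof of Lemma A.2 and in (10). ∎

It thus suffices to calculate at $B=0$.

**Lemma A.6.** *Suppose that $L=1$, that all clusters have the same total information $w$, and that each joint cumulant of the $V_{j,e}$ is a constant multiple of $I_e$. Then $b_2=O(n/m^3)$.*

*Proof.* Give the root weight one and every other vertex with label $f$ weight $I_f$. Each term of $b_2$ is a constant times the sum over $e$ of $\tilde x_eI_e$ times a value at $e$. Since $\sum_e\tilde x_eI_e=0$, it is enough to show that every graph with $\nu\le2$ has value

$$
\gamma_Gw^{-\nu}+O(m^{-\nu-1}),
$$

with $\gamma_G$ independent of $e$.

By Lemma A.1, up to $O(m^{-2})$, the entry $R_{ef}$ equals $2/w$ if $e=f$, equals $1/w$ if $e\ne f$ share a cluster, and equals zero otherwise. We use induction on the number of edges, the case without edges being trivial.

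- A loop can be replaced by $2/w$. The error is $O(m^{-\nu-1})$ by Lemma A.2.
- A non-root vertex of degree one can be deleted, because $R\mathcal D\mathbf1=\mathbf1$.
- A non-root vertex of degree two can be suppressed, because $R\mathcal DR=R$.
- If the root has degree one, the value is $P$ applied to the value of the remaining graph. The matrix $P$ preserves constants and uniform error bounds.

In the remaining cases there are no loops, the root has degree at least two, and all other degrees are at least three. Since $\sum(\deg-2)=2\nu-2\le2$, only two graphs occur. Their values are

$$
\sum_fI_fR_{ef}^3\qquad\text{and}\qquad\sum_{f,f'}P_{ef}R_{ff'}^2P_{ef'} .
$$

The first is $2/w^2+O(m^{-3})$, by the description of $R$ and (5). For the second, the matrix $(R_{ff'}^2)$ equals $(P_1+P_2)\mathcal D^{-1}/w$ plus a matrix with absolute row sums $O(m^{-2})$. The latter contributes $O(m^{-3})$. The former contributes $2/w^2$, because $PP_i\mathcal D^{-1}P^T=P_i\mathcal D^{-1}$ for $i=1,2$. ∎

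#### A.3.2 Proof of Theorem 2.2

In both families, $x$ sums to zero in every cluster, so (iv) holds. The ring designs satisfy (iii) with $r_0=2$.

*(a)* At $B=0$ we have $I_e=e^{\alpha+\beta x_e}$ and $w=me^\alpha\cosh\beta$. Direct calculation gives

$$
\tilde x_e=x_e-\tanh\beta,\qquad H=\frac{ne^\alpha}{\cosh\beta},\qquad\sum_e\tilde x_eI_e^2=ne^{2\alpha}\tanh\beta .
$$

Here $V_{0,e}=Y_e-I_e$, $V_{1,e}=0$ and $V_{j,e}=-I_e/j!$ for $j\ge2$. So Lemma A.6 applies.

An entry of $P_1P_2P_1P_2$ or $P_2P_1P_2P_1$ is at most $Cm^{-4}$ times the number of walks of length three between a given row and a given column. There are $m$ choices for the intermediate row. Each leaves $o(m)$ choices for the intermediate column, except the given row itself, which leaves $m$. These entries are therefore $o(m^{-2})$. By (6) and geometric decay,

$$
\Theta_{ee}=-2I_e^2/w^2+(P_1P_2P_1)_{ee}+(P_2P_1P_2)_{ee}+o(m^{-2}).
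$$

The two middle terms are $I_e$ times a function of the row and of the column, respectively. They do not contribute to (10). Thus

$$
b_1=w^{-2}\sum_e\tilde x_eI_e^2+o(n/m^2)=\frac{n\tanh\beta}{m^2\cosh^2\beta}+o(n/m^2).
$$

Dividing by $H$ and using Lemma A.5 gives the limit.

*(b)* At $B=0$ the responses are identically distributed, so Lemma A.6 applies. For one ring, $\sum_ex_e^2=\sum_ex_e^3=72h^2=8m^2$.

Within a ring, $\mathcal Z$ is the orthogonal sum of three spaces: the row effects with mean zero in each group, the column effects with mean zero in each group, and the vectors that are constant on strata and orthogonal to $x$.

The projections onto the first two spaces have diagonals depending only on the row or on the column. They contribute nothing to $\sum_ex_eP_{ee}$. The third projection has diagonal $1/n_e-x_e^2/(8m^2)$, where $n_e$ is the size of the stratum of $e$. Hence

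$$
\sum_ex_eP_{ee}=2(4-2+1-2)-1=1 .
$$

Each ring therefore contributes $\kappa$ to $b_1$ and $8m^2I(\alpha)$ to $H$. Lemma A.5 gives the limit.

The final assertion follows from Theorem 2.1 and the remarks after (4), applied along a subsequence if necessary. ∎

#### A.3.3 Proof of Theorem 2.3

Let $\varepsilon\in\{0,1/2\}$, let $M$ be a large fixed integer, and let $h\to\infty$ through even integers. Use the following table.

| Cell | Number of observations | $x_e$ |
|---|---|---|
| $(1,1)$ | $(1+\varepsilon)h$ | $1-\varepsilon$ |
| $(2,2)$ | $(1-\varepsilon)h$ | $1+\varepsilon$ |
| $(1,2)$ and $(2,1)$ | $Mh$ each | $-(1-\varepsilon^2)/M$ |

The covariate sums to zero in every cluster. Conditions (ii)–(iv) hold for small $\omega$, with $m\asymp h$ and constants depending on $M$.

We calculate the contribution of one table at $B=0$, with all cumulants evaluated at $\alpha$. Here $P$ is the matrix that averages within cells, minus $xx^T/x^Tx$. So $hP_{ef}$ depends only on the two cells, $\varepsilon$ and $M$.

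Put $\chi_e=1$ in cell $(1,1)$ and $\chi_e=-1$ in cell $(2,2)$. If $e$ and $f$ both lie in diagonal cells, then

$$
P_{ef}=\frac{\chi_e\chi_f}{2h}+O\Big(\frac1{Mh}\Big).
$$

All other entries are $O\{1/(Mh)\}$.

*Case 1: $J+K/2\ne0$ at some $\alpha$.* Take $\varepsilon=0$. One table contributes $(J+K/2)I^{-1}\{1+O(1/M)\}$ to $b_1$. For large $M$ and small $\omega$, Lemma A.5 shows that $\Delta$ has a fixed sign and $|\Delta|\ge c/m$.

*Case 2: $J+K/2\equiv0$.* Then $b_1=0$ for every $B$. Choose $\alpha$ with $K\ne0$. One table contributes $\phi(\varepsilon,M)/h$ to $b_2$, for a function $\phi$ that does not depend on $h$. We find its limit as $M\to\infty$.

In a non-vanishing term of Lemma A.4, every vertex of the merged graph has degree at least two. Suppose that exactly $v\ge1$ vertices have labels in off-diagonal cells. More than $v$ edges meet these vertices. This follows from the degrees and connectedness if they form a proper subset, and from $\nu=2$ otherwise. Summation gives a factor $M^v$, while each such edge gives $1/M$. These labellings contribute $O(1/M)$ to $\phi$.

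When all labels lie in diagonal cells, the limiting sum factorises over the vertices. A non-root vertex gives $\sum_e\chi_e^{\deg}$, which is $2h$ for even degree and $2h\varepsilon$ for odd degree. The root gives $\sum_ex_e\chi_e^{\deg}$, which is $2h(1-\varepsilon^2)$ for even degree and zero for odd degree. Since $\sum(\deg-2)=2$, there are either zero or two odd vertices. Therefore

$$
\lim_{M\to\infty}\phi(\varepsilon,M)=\tfrac12(1-\varepsilon^2)(A_0+A_2\varepsilon^2),
$$

with $A_0$ and $A_2$ independent of $\varepsilon$.

The coefficient $A_2$ collects the graphs with two non-root vertices of degree three and all other vertices of degree two. In the underlying tree, these two blocks and the block of the root must each be one of the following:

- a single vertex with two children, with cumulant $K/2$;
- a vertex with one child together with a leaf, with cumulant $J$;
- three leaves, with cumulant $T$ (this cannot be the block of the root).

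All other blocks are pairs of leaves, with cumulant $I$. The number of edges is four plus the number of these pairs. Since $R=P/I$, the total power of $I$ is always $-4$.

The number of ordered trees with $u$ vertices having two children, $v$ having one child and $u+1$ leaves is $(2u+v)!/\{u!\,v!\,(u+1)!\}$. Requiring exactly three blocks of the listed kinds leaves four possibilities.

| $(u,v)$ | Trees | Partitions per tree | Product of the three cumulants |
|---|---|---|---|
| $(3,0)$ | 5 | 3 | $(K/2)^3$ |
| $(2,1)$ | 10 | 3 | $(K/2)^2J$ |
| $(1,2)$ | 6 | 2 | $(K/2)J^2$ |
| $(2,0)$ | 2 | 1 | $(K/2)^2T$ |

Using $J=-K/2$ and $T=-3J-K=K/2$, we obtain

$$
I^4A_2=\tfrac{15}8K^3+\tfrac{15}2K^2J+6KJ^2+\tfrac12K^2T=-\tfrac18K^3\ne0 .
$$

Hence the limit of $\phi$ is non-zero for at least one $\varepsilon\in\{0,1/2\}$. Fix this $\varepsilon$ and an $M$ with $\phi(\varepsilon,M)\ne0$. Lemmas A.4 and A.5 now give (4). ∎

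#### A.3.4 Proof of Corollary 2.4

In this proof, probabilities are unconditional. Let $f(\beta')$ be the supremum of $\sum_e\ell$ over the cluster effects of one table, at slope $\beta'$. These functions are concave, and they are independent and identically distributed across tables. Since

$$
\sum_e\ell(Y_e,\eta_e+\beta'x_e)\le f(\beta')\le0,
$$

we have $\mathbb Ef(\beta')^2=O(m^2)$ for $|\beta'|\le1$.

Suppose that $\Delta\ge c/m^2$, the other sign being symmetric, and put $\beta_1=c/(2m^2)$. First take $m^{12}$ tables. By (3), $\hat\beta\ge\beta_1$ with probability tending to one. Lemma A.3(b) gives

$$
\sum f(\hat\beta)-\sum f(0)\ge\|t^+-t\|^2/4\ge H\hat\beta^2/4 .
$$

By concavity, $\sum f(\beta_1)-\sum f(0)\ge H\beta_1^2/4$. The average over tables of $f(\beta_1)-f(0)$ is therefore at least $c'm^{-3}$, for some $c'>0$. By Chebyshev's inequality it differs from its expectation by $O_p(m^{-5})$. So $\mathbb Ef(\beta_1)>\mathbb Ef(0)$ for all large $m$.

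Fix such an $m$. By continuity, $\mathbb Ef(\beta_1)>\mathbb Ef(\beta_2)$ for some $\beta_2\in(0,\beta_1)$. As $q\to\infty$, the strong law and concavity eventually place every maximiser to the right of $\beta_2$. ∎

### A.4 On the Exceptional Models

*Proof of Theorem 2.5.* Near the diagonal, write

$$
D(y,\eta)=\sum_{j\ge2}\varphi_j(\eta)(y-\eta)^j .
$$

Suppose first that the $\varphi_j$ are constant for even $j$ and zero for odd $j$. By analyticity, $(\partial_y+\partial_\eta)D=0$ on $\mathcal V^2$ and $D$ is an even function of $y-\eta$. This is the first alternative.

Otherwise, let $r\ge3$ be the smallest odd number for which $(\varphi_{r-1}',\varphi_r)$ is not identically zero. Choose $\alpha$ with $(u,v)=(\varphi_{r-1}'(\alpha),\varphi_r(\alpha))\ne(0,0)$. The Taylor series of $D(\alpha+z,\alpha+t)$ has no terms of odd total degree below $r$, and its part of degree $r$ is

$$
u\,t(z-t)^{r-1}+v(z-t)^r . \tag{11}
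$$

Put $\epsilon=\sqrt\lambda$, $\vartheta=2\varphi_2(\alpha)>0$ and $\ell_j=\epsilon^j\ell^{(j)}(Y,\alpha)$. Let $Z=\{g(Y)-\alpha\}/\epsilon$ when $Y$ is in a small fixed neighbourhood of $g^{-1}(\alpha)$, and $Z=0$ otherwise. By (v), all moments of $Z$ are bounded, and the complementary event has probability smaller than every power of $\epsilon$.

A Taylor term of total degree $s\geq j$ contributes a multiple of $\epsilon^{s-2}Z^{s-j}$ to $\ell_j$. Stopping at $s=r$ leaves a remainder $O(\epsilon^{r-1})$ in every $L^p$.

The $j$th Bartlett identity says that the complete Bell polynomial in $\ell_1,\dots,\ell_j$ has mean zero. Its leading term is the Hermite polynomial

$$
p_j(Z)=\partial_t^j\exp(\vartheta Zt-\vartheta t^2/2)\big|_{t=0}.
$$

Hence $\mathbb Ep_j(Z)\to0$ for all $j\ge1$, and the moments of $Z$ converge to those of $N(0,1/\vartheta)$.

For odd $j$, the Bell polynomial equals $p_j(Z)$, plus $\epsilon^2$ times an odd polynomial with bounded coefficients, plus $O(\epsilon^{r-2})$. Thus, if all odd moments of $Z$ are $O(\epsilon^a)$, they are all $O(\epsilon^{\min(a+2,r-2)})$. Starting from $a=0$, we conclude that they are $O(\epsilon^{r-2})$.

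Since $\mathbb E\ell_1=0$, we have $\epsilon^3J=\mathbb E(\ell_2+\vartheta)\ell_1$, and also $\epsilon^3K=\mathbb E\ell_3$. In both expressions, the terms built only from even Taylor degrees form $\epsilon^2$ times an odd polynomial in $Z$. Their mean is $O(\epsilon^r)$. Differentiating (11) therefore gives

$$
\begin{aligned}
\epsilon^3J&=\epsilon^{r-2}\,\vartheta(r-1)(2u-rv)\,\mathbb EZ^{r-1}+O(\epsilon^{r-1}),\\
\epsilon^3K&=\epsilon^{r-2}(r-1)(r-2)(rv-3u)\,\mathbb EZ^{r-3}+O(\epsilon^{r-1}).
\end{aligned}
$$

Both moments have positive limits. The numbers $2u-rv$ and $rv-3u$ vanish together only if $u=v=0$. Hence $(J,K)\ne(0,0)$ at $\alpha$ for all sufficiently small $\lambda$. ∎

*Proof of Proposition 2.6.* Let $\zeta_e=g(Y_e)-\eta_e$. Changing the signs of all errors multiplies $V_{j,e}$ by $(-1)^{j+1}$. In a tree with $p$ vertices, $\sum_v(j_v+1)=2p-1$ is odd. So every $U_\tau$ has mean zero, and $\Delta=0$.

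The second assertion uses a Poincaré inequality, in the spirit of Lei et al. (2018). The vector $\hat\eta-\eta$ is the unique minimiser of $\sum_e\delta(\zeta_e-t_e)$ over $t\in\mathcal Z^+$. Hence $\hat\beta-\beta$ is an odd function of $\zeta$.

By the implicit function theorem, its Jacobian is the weighted least squares map

$$
A=(X_*^T\Omega X_*)^{-1}X_*^T\Omega .
$$

Here $\Omega$ is the diagonal matrix of the values of $\delta''$ at the residuals, and $X_*$ is the $\Omega$-weighted residual of $X$ on $\mathcal Z$. It follows that

$$
AA^T\preceq c_2(X_*^T\Omega X_*)^{-1}\preceq(c_2/c_1)(X_0^TX_0)^{-1}.
$$

Thus $\hat\beta$ is Lipschitz in $\zeta$, hence integrable, and symmetry gives $\mathbb E\hat\beta=\beta$.

By Brascamp and Lieb (1976), a density $e^{-\Phi}$ with $\nabla^2\Phi\succeq\gamma\,\mathrm{Id}$ satisfies $\operatorname{Var}f\le\gamma^{-1}\mathbb E|\nabla f|^2$. Apply this with $\gamma=c_1/(2\lambda)$ to each linear combination of the entries of $\hat\beta$. ∎
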